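# Quadratic Weak-to-Strong Generalization Is Fragile, Even for Linear Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Medvedev et al. (2025) showed that a wide ReLU random feature student, trained with early stopping on the labels of a narrow teacher with error $\mathcal L_{\rm TE}$, can reach error $\tilde O(\mathcal L_{\rm TE}^{1.49})$. Their proof assumes uniform inputs on the sphere and a Gaussian universality ansatz. They also showed that the exponent cannot exceed $2$, and suggested that $2$ is the true value.

We show that $1.49$ can hardly be improved if the guarantee must survive an arbitrarily small change of the input distribution. If one hemisphere of $\mathbb S^{d-1}$ is slightly more likely than the other, the exact exponent for a generic linear target is $\frac32-\frac{3}{2(d+2)(2d+3)}$. This lies between $1.49$ and $1.5$ in every dimension $d\ge7$. Oracle stopping, ridge regularization, rescaling and chains of students do not improve it.

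More generally, for linear targets and densities bounded above and below, we find the best guaranteed exponent as a function of the smoothness of the density. It ranges from $\frac{6d+6}{4d+5}$ to $2$. For smooth densities with two zeros and an affine target, the exponent can be arbitrarily close to $1$. None of our results assumes universality.

## 1 Introduction

Numerical analysts have long known that smoothing a Galerkin approximation can nearly square its error, provided the mesh is locally translation invariant (Bramble and Schatz, 1977). A related effect appears in *weak-to-strong generalization*, where a large model trained on the predictions of a small one becomes the more accurate of the two (Burns et al., 2024). Medvedev et al. (2025) proved that this occurs in two-layer random feature networks. Their teacher is a least squares fit with $m$ random units. Their infinitely wide student smooths the teacher by running gradient flow for a limited time.

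For ReLU networks with uniform inputs on $\mathbb S^{d-1}$ and $d>200$, they obtained $\mathcal L_{\rm ST}=\tilde O(\mathcal L_{\rm TE}^{1.49})$ under a Gaussian universality ansatz. They also proved the general limit $\mathcal L_{\rm ST}\ge\frac34\mathcal L_{\rm TE}^2$. Oliveira and Paquette (2026) then derived the exponent $2$ for pure harmonic targets as $d\to\infty$, again for uniform inputs and under universality.

Is the quadratic gain a consequence of the student's size, or does it depend on the symmetry of the inputs? If the inputs are only nearly uniform, which exponent can still be guaranteed?

We keep the networks and the training procedure, and vary only the input density. The teacher and the student are trained and tested on the same distribution. For linear targets, we show that **every density bounded above and below admits the exponent $\frac{6d+6}{4d+5}$, and no larger exponent holds throughout any $L^\infty$ neighborhood of the uniform density.** The table gives the exponent $\gamma$ in $\mathcal L_{\rm ST}\approx\mathcal L_{\rm TE}^{\gamma}$, for fixed $d\ge 6$ as $m\to\infty$.

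| Input density | Target | Exponent | Theorem |
|---|---|---|---|
| smooth and positive | linear | $2$ | 3.1 |
| $1+\varepsilon\,\mathrm{sign}(x_1)$ | generic linear | $\frac32-\frac3{2(d+2)(2d+3)}$ | 4.2 |
| infimum over $\lVert p-1\rVert_\infty\le\varepsilon$ | linear | $\frac{6d+6}{4d+5}$ | 3.1, 4.3 |
| two zeros of large order $2\kappa$ | $1+x_2$ | $1+\Theta_d(1/\kappa)$ | 4.4 |

The teacher's error has the same order in all four rows, up to logarithms. The differences come from how much of that error the student can remove.

**Asymptotic Notation.** Constants in $\lesssim$ and $\asymp$ may depend on the dimension, the density, the target and other fixed parameters. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ also hide powers of $\log m$. "With high probability" means with probability tending to $1$ over the teacher's units as $m\to\infty$.

## 2 ReLU Networks, Input Densities, and the Weak-to-Strong Setup

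Fix $d\ge6$ and set
$$n=d-1,\qquad s=\frac{d+2}2,\qquad \alpha=\frac{2s}{n}=1+\frac3n,\qquad \nu=m^{-\alpha}.$$
Let $\tau$ be the uniform probability measure on $\mathbb S^{d-1}$, and let the inputs have law $\mathcal D=p\,\tau$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2(\mathcal D)$, and $\|\cdot\|_\tau$ for $L^2(\tau)$. The $L^2(\tau)$ projection onto spherical harmonics of degree at most $N$ is $\Pi_N$. The Sobolev spaces of the sphere are $H^t$.

**Condition 2.1 (Inputs).** For some $\kappa\ge0$, we have $(1-x_1^2)^\kappa\lesssim p(x)\lesssim1$. We call $p$ *nondegenerate* if this holds with $\kappa=0$.

**Condition 2.2 (Target).** $f^*(x)=\theta\cdot x+f_e(x)$, where $\theta\ne0$, $f_e$ is an even polynomial, and $\|f^*\|=1$.

Both conditions are assumed throughout.

**Weak-to-Strong Setup.** The units are
$$g_u(x)=2\max(u\cdot x,0)=\phi_u(x)+u\cdot x,\qquad \phi_u(x)=|u\cdot x|.$$
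The factor $2$ only rescales time. The teacher draws $u_1,\dots,u_m$ independently from $\tau$, and $f_{\rm teacher}$ is the $L^2(\mathcal D)$ projection of $f^*$ onto the span of the $g_{u_i}$. Its residual is $r=f^*-f_{\rm teacher}$, and $\mathcal L_{\rm TE}=\|r\|^2$.

**Infinitely Wide Student.** Let $\mathcal Kf=\mathbb E_{u\sim\tau}\langle g_u,f\rangle g_u$. As in Medvedev et al. (2025), gradient flow from zero, stopped at time $T$, gives
$$f_{\rm student}=(I-e^{-T\mathcal K})f_{\rm teacher},\qquad \mathcal L_{\rm ST}=\|f_{\rm student}-f^*\|^2.$$
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the positive eigenvalues of $\mathcal K$, and fix orthonormal eigenfunctions $e_j$. We write $P_{\le J}$, $P_{>J}$ and $P_{(J,J']}$ for the projections onto the corresponding ranges of indices.

**Asymmetry of the Density.** Write $p=p_e(1+a)$, where
$$p_e(x)=\frac{p(x)+p(-x)}2,\qquad a(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)}.$$
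We say that the odd function $a$ has *order $\beta$* if $\|(I-\Pi_N)a\|_\tau\lesssim N^{-\beta}$.

## 3 Quantifying Weak-to-Strong Generalization for Non-Uniform Inputs

For $0\le\beta\le\beta_d:=(d+2)^2/(d-1)$, define
$$\gamma_d(\beta)=\frac{6(d+1)(d+2+\beta)}{(d+2)(4d+5+2\beta)}.$$
This function increases from $\gamma_d(0)=\frac{6d+6}{4d+5}$ to $\gamma_d(\beta_d)=2$.

**Theorem 3.1 (Weak-to-Strong Generalization for Every Nondegenerate Density).** *Let $p$ be nondegenerate and $f^*$ linear. There is a deterministic stopping time for which, with high probability,*
$$\mathcal L_{\rm TE}=\tilde\Theta(m^{-\alpha}),\qquad \mathcal L_{\rm ST}=\tilde O\big(\mathcal L_{\rm TE}^{\gamma_d(0)}\big).$$
*If in addition $p_e\in C^\infty$ and $a$ has order $\beta\le\beta_d$, the exponent improves to $\gamma_d(\beta)$.*

For linear targets, this removes both the ansatz and the uniformity assumption from the bound of Medvedev et al. The exponent $\gamma_d(0)$ exceeds $1.49$ once $d\ge37$. For smooth positive densities, including the uniform one, the theorem matches their quadratic limit. The sufficient smoothness is $\beta_d\approx d+5$ derivatives, and we next show that no smaller amount suffices.

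## 4 The Limit of Weak-to-Strong Generalization for Non-Uniform Inputs

Our lower bounds cover many learning rules besides gradient flow.

**Definition 4.1 (Monotone Student).** A *monotone student* is a predictor
$$f_{\rm student}=\sum_j\varphi_j\langle f_{\rm teacher},e_j\rangle e_j,\qquad \varphi_1\ge\varphi_2\ge\dots\ge0.$$
The multipliers may depend arbitrarily on the teacher and on $f^*$.

Examples include gradient flow with any stopping time, ridge regression and spectral truncation. The class is closed under composition, so it includes chains of such students of any length. It is also closed under positive rescaling. A monotone student may therefore undo the shrinkage on which the quadratic limit rests.

**Theorem 4.2 (A Slightly Heavier Hemisphere).** *Let $p(x)=1+\varepsilon\,\mathrm{sign}(x_1)$ with $0<\varepsilon<1$, and let $f^*$ be linear and not a multiple of $x_1$. Put*
$$\gamma=\gamma_d(1/2)=\frac32-\frac3{2(d+2)(2d+3)}.$$
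*With high probability, all monotone students satisfy $\mathcal L_{\rm ST}=\tilde\Omega(\mathcal L_{\rm TE}^\gamma)$, and early stopped gradient flow attains $\tilde O(\mathcal L_{\rm TE}^\gamma)$.*

The exponent does not depend on $\varepsilon$, although the constants do. Continuous perturbations also lower the exponent.

**Theorem 4.3 (Theorem 3.1 Is Tight at Every Smoothness).** *For every $0<\beta<\beta_d$ and $0<\varepsilon<1$, there is a continuous odd function $a$ of order $\beta$, with $\|a\|_\infty\le\varepsilon$, such that the following holds. For $p=1+a$ and $f^*\propto x_2$, with high probability all monotone students satisfy*
$$\mathcal L_{\rm ST}=\tilde\Omega\big(\mathcal L_{\rm TE}^{\gamma_d(\beta)}\big).$$

Letting $\beta\to0$ shows that $\gamma_d(0)$ is optimal as well. If the density may vanish, the gain can be much smaller.

**Theorem 4.4 (Densities with Zeros).** *Let $p\asymp(1-x_1^2)^\kappa$ with $\kappa>n/2$, let $f^*\propto1+x_2$, and put $\eta=\frac{2d+1}{4d+5+4\kappa}$. With high probability, all monotone students satisfy $\mathcal L_{\rm ST}=\tilde\Omega(\mathcal L_{\rm TE}^{1+2\eta})$, and early stopped gradient flow attains $\tilde O(\mathcal L_{\rm TE}^{1+\eta})$.*

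For integer $\kappa$, such a density can be $C^\infty$ and constant outside two arbitrarily small caps. Thus no exponent greater than $1$ holds for all smooth densities close to uniform in total variation. Theorems 3.1 and 4.2–4.4 are proved in Appendix D.

## 5 Why Does the Quadratic Gain Break?

The student's error splits as
$$f^*-f_{\rm student}=e^{-T\mathcal K}f^*+(I-e^{-T\mathcal K})r.\tag{1}$$
By time $T=J^\alpha$, the student has learned roughly the first $J$ eigendirections. It pays for the part of the target beyond $J$ and for the part of the teacher's error below $J$.

**The Target.** Under uniform inputs a linear target is an eigenfunction of $\mathcal K$, so logarithmic training time suffices. Under a nondegenerate density, $\mathcal K^{-1}f^*=(1-a)\ell$ for a linear function $\ell$. This function inherits the roughness of $a$. In our examples the target then has energy of order $J^{-2\alpha-2\beta/n}$ beyond index $J$, and the student must train for polynomial time.

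**The Teacher's Error.** Replacing $u_i$ by $-u_i$ preserves the even part of a ReLU unit and flips its linear part. We use this to write the main part of $r$ as a random signed sum of $m$ functions that do not depend on the signs. Its energy in the band $(J,2J]$ is, up to logarithms,
$$V(J):=\nu^2J^{1+\alpha}/m.$$
Balancing the two costs gives $\gamma_d(\beta)$. For a lower bound we must also rule out cancellation between the two terms of (1), since the student may be tuned after seeing the teacher. We do so by showing that, within a band, $r$ stays far from any fixed subspace of moderately large dimension.

## 6 General Setup and Results

### 6.1 The Spectrum of the Teacher's Error

**Theorem 6.1 (Spectrum of the Teacher's Error).** *Each of the following holds with high probability.*

*(a) $\mathcal L_{\rm TE}=\tilde\Theta(\nu)$.*

*(b) For all $J\ge1$, $\|P_{\le J}r\|^2=\tilde O(\nu^2J^\alpha)$. If $f^*$ is linear, then also $\|P_{\le J}r\|^2=\tilde O(\nu^2+V(J))$.*

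*(c) Fix $c>0$. Let $J\in[m^c,m^{1-c}]$ be a deterministic multiple of $64$, and let $Y$ be a deterministic subspace of the range of $P_{(J,2J]}$ with $\dim Y\le J/16$. Then*
$$\mathrm{dist}(P_{(J,2J]}r,Y)^2=\tilde\Omega(V(J)).$$

### 6.2 From the Tail of the Target to the Exponent

We say that $f^*$ has *tail $b$* if $\|P_{>J}f^*\|^2\lesssim J^{-b}$, and *exact tail $b$* if $\|P_{>J}f^*\|^2\asymp J^{-b}$.

**Theorem 6.2 (General Weak-to-Strong Exponent).** *Let $f^*$ have tail $b>\alpha$. The following bounds hold with high probability, and the upper bounds use deterministic stopping times.*

*(a) Suppose $f^*$ is linear and $\gamma:=\frac{b(2\alpha+1)}{\alpha(b+\alpha+1)}\le2$. Gradient flow attains $\tilde O(\mathcal L_{\rm TE}^\gamma)$. If the tail is exact and $\gamma<2$, all monotone students have error $\tilde\Omega(\mathcal L_{\rm TE}^\gamma)$.*

*(b) Suppose $b<3\alpha$, and put $\eta=\frac{b-\alpha}{b+\alpha}$. Gradient flow attains $\tilde O(\mathcal L_{\rm TE}^{1+\eta})$. If the tail is exact, all monotone students have error $\tilde\Omega(\mathcal L_{\rm TE}^{1+2\eta})$.*

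The two theorems are proved in Appendices B and C, and Appendix D computes the tails. In particular, Lemma D.2(a) and Theorem 6.2(b) give $\mathcal L_{\rm ST}=\tilde O(\mathcal L_{\rm TE}^{4/3})$ for every nondegenerate density and every target in Condition 2.2.

## 7 Related work

**Weak-to-Strong Generalization with Random Features.** The model and the quadratic limit are due to Medvedev et al. (2025). Their positive results require the target to lie in finitely many eigendirections, a property that our perturbations destroy.

The closest later work is Oliveira and Paquette (2026). For uniform inputs and $d\to\infty$, they obtain quadratic gains for pure harmonics and smaller gains for certain mixtures of degrees. Their theorems concern deterministic equivalents, and the transfer to the network is an assumption. Their variance formula, evaluated formally at our spectrum, has order $V(J)$. Theorem 6.1 proves this order for the actual ReLU teacher of a linear target, in fixed dimension.

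Wu et al. (2026) derive weak-to-strong scaling laws for ridge regression under source and capacity conditions, assuming concentration of the feature eigenfunctions. We need no such assumption, and we derive the source exponent from the input density.

**Approximation and Spectral Bias.** Mao and Xu (2025) prove saturation lower bounds for ReLU networks with fixed, separated units. Basri et al. (2020) study how a non-uniform density changes the eigenfunctions and learning speeds of neural tangent kernels. Analyzing early stopping through source conditions is classical (Yao et al., 2007).

Lemma A.2 is a variant of the sampling inequalities of Narcowich et al. (2005), and Corollary A.3 is the usual duality argument. Lemma A.4 is a lower bound on a power function in the sense of Schaback (1995). Its proof uses the link between ReLU networks and the Radon transform (see Ongie et al., 2020).

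## 8 Conclusion

For ReLU random features, the weak-to-strong exponent is discontinuous in the input density. For linear targets it equals $2$ at the uniform density, while the best guarantee on any small $L^\infty$ neighborhood is $\frac{6d+6}{4d+5}<\frac32$. With zeros in the density and an affine target, it can approach $1$.

Our matching bounds are for linear targets, infinitely wide students and fixed $d\ge6$. We have not determined the exact exponent in Theorem 4.4, or how large $m$ must be, in terms of $d$ and $\varepsilon$, before the smaller exponents become visible.

## Appendix A: Preliminary Lemmas

Let $\mathcal C\rho=\int\rho(u)\phi_u\,d\tau(u)$ and $S\rho=\int\rho(u)g_u\,d\tau(u)$. We use the following known fact (Bach, 2017, Appendix D.2). The operator $\mathcal C$ annihilates odd functions and multiplies harmonics of even degree $k$ by a number $c_k$ with $|c_k|\asymp(1+k)^{-s}$. The operator $S$ agrees with $\mathcal C$, except that it multiplies linear functions by $1/d$.

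Let $\mathrm{Lin}$ denote the linear functions. Let $\mathcal V\subset L^2(\mathcal D)$ be the sum of $\mathrm{Lin}$ and the even functions, and put $\mathcal V^t=\mathcal V\cap H^t$. The range of $S$ is $\mathcal H=\mathcal V^s$, whose closure is $\mathcal V$. Viewing $S$ as a map $L^2(\tau)\to L^2(\mathcal D)$, we have $\mathcal Kf=SS^*f=S^2(pf)$. Since $p>0$ almost everywhere, the $e_j$ form an orthonormal basis of $\mathcal V$, and
$$\|f\|_{\mathcal H}^2:=\min_{S\rho=f}\|\rho\|_\tau^2=\sum_j\frac{\langle f,e_j\rangle^2}{\lambda_j}\asymp\|f\|_{H^s}^2\qquad(f\in\mathcal H).$$

**Lemma A.1 (Spectrum of the Kernel).** *We have $\lambda_j\asymp j^{-\alpha}$ and $\sup_u\|P_{>J}\phi_u\|^2\lesssim J^{1-\alpha}$.*

*Proof.* On $\mathcal H\cap\ker\Pi_N$, which has codimension $O(N^n)$, we have $\|f\|^2\lesssim N^{-2s}\|f\|_{\mathcal H}^2$. Conversely, take $\asymp N^n$ disjoint antipodal pairs of smooth bumps of radius $1/N$ inside $\{|x_1|\le1/2\}$. On the span of these even functions, $\|f\|_{H^t}\lesssim N^t\|f\|$ for integer $t$, and hence for $t=s$ by interpolation. The min-max principle gives the first claim.

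The component of $\phi_u$ in even degree $k$ has squared $L^2(\tau)$ norm $\asymp(1+k)^{-2s+n-1}=(1+k)^{-4}$. Therefore $\|(I-\Pi_N)\phi_u\|^2\lesssim N^{-3}$ and $\|\Pi_N\phi_u\|_{\mathcal H}^2\lesssim N^n$. It follows that $\|P_{>J}\phi_u\|^2\lesssim N^{-3}+J^{-\alpha}N^n$. Take $N=J^{1/n}$. ∎

**Lemma A.2 (Functions with Dense Zeros).** *Let $X\subset\mathbb S^{d-1}$ be finite and $\delta$-dense, with $\delta$ small, and let $q(u)=\mathrm{dist}(u,X)$. If $h\in H^s$ vanishes on $X$, then $\|h\|_\tau\lesssim\delta^s\|h\|_{H^s}$. If each cap of radius $\delta$ contains at most $k$ points of $X$, then also*
$$\int h^2q^{-6}\,d\tau\lesssim k\,\delta^{n-3}\|h\|_{H^s}^2.$$

*Proof.* Since $s=n/2+3/2$, Sobolev embedding on the unit ball $B_1\subset\mathbb R^n$ gives
$$\|h\|_{C^1(B_1)}\le C_0\big(\|h\|_{L^\infty(B_1)}+|h|_{H^s(B_1)}\big).$$
Here $|\cdot|_{H^s}$ is the top-order seminorm, in Slobodeckij form when $s$ is fractional. If the zeros of $h$ are $(2C_0)^{-1}$-dense in $B_1$, the first term on the right can be absorbed into the left.

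In a fixed finite atlas, take boundedly overlapping balls $B$ of radius $A\delta$ whose concentric halves $B'$ cover the sphere. For a large constant $A$, rescaling gives
$$M_B:=\sup_B|\nabla h|\lesssim\delta^{1/2}|h|_{H^s(B)},\qquad\text{so}\qquad\sum_BM_B^2\lesssim\delta\|h\|_{H^s}^2.$$
For $u\in B'$, the nearest point of $X$ lies in $B$, and so $|h(u)|\lesssim M_Bq(u)$. The first claim follows from $\int_{B'}q^2\lesssim\delta^{n+2}$. The second follows from $\int_{B'}q^{-4}\lesssim k\delta^{n-4}$, which holds because $n>4$. ∎

**Corollary A.3 (Approximation).** *Let $X$ be $\delta$-dense. If $w\in L^2(\mathcal D)$ is orthogonal to $g_u$ for all $u\in X$, then $\|\mathcal K^{1/2}w\|\lesssim\delta^s\|w\|$. Consequently, every $f\in\mathcal H$ is within $O(\delta^s\|f\|_{\mathcal H})$ of $\mathrm{span}\{g_u:u\in X\}$.*

*Proof.* The function $h(u)=\langle g_u,w\rangle=S(pw)(u)$ vanishes on $X$. It satisfies $\|h\|_{H^s}\lesssim\|w\|$ and $\|h\|_\tau=\|\mathcal K^{1/2}w\|$, so Lemma A.2 gives the first claim. If $w$ is the residual of $f$, then $\|w\|^2=\langle w,f\rangle\le\|\mathcal K^{1/2}w\|\|f\|_{\mathcal H}$. ∎

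**Lemma A.4 (Distance of a Unit from the Others).** *Let $X=-X$ be finite and nonempty, and let $q$ be the geodesic distance from $u$ to $X$. Then*
$$\mathrm{dist}\big(\phi_u,\ \mathrm{Lin}+\mathrm{span}\{\phi_v:v\in X\}\big)^2\gtrsim q^3.$$

*Proof.* Assume $q>0$, and let $f$ be $\phi_u$ minus an element of this space. Write $x=(tu+\omega)/\sqrt{1+t^2}$, with $t\in\mathbb R$ and $\omega$ a unit vector in $u^\perp$. Then $d\tau\propto(1+t^2)^{-(n+1)/2}dt\,d\omega$.

Each $v\in X$ not orthogonal to $u$ is proportional to $u+y_v$, where $y_v\in u^\perp$ and $|y_v|\ge q$. The remaining units and the linear term contribute functions affine in $t$ to $F=\sqrt{1+t^2}\,f$. Hence, with $\delta_0$ the Dirac mass,
$$\partial_t^2F=2\delta_0(t)+\sum_vc_v\,\delta_0(t+y_v\cdot\omega)$$
for some coefficients $c_v$.

Choose a unit vector $w\perp u$ with $w_1=0$. Then $1-x_1^2\ge(w\cdot x)^2$, so
$$\|f\|^2\gtrsim\iint F^2\,|w\cdot\omega|^{2\kappa}(1+t^2)^{-s-\kappa}\,dt\,d\omega.\tag{2}$$
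Fix an integer $k>s+\kappa$. On $u^\perp$, let $\zeta_0(y)$ be $(w\cdot y)^{2k}/(2k)!$ times a fixed smooth radial cutoff that equals $1$ near zero and is supported in the open unit ball. Then $\zeta=\partial_w^{2k}\zeta_0$ satisfies $\zeta(0)=1$. Define
$$\Psi(t,\omega)=\int_{\mathbb R}|\rho|^{n-1}\hat\zeta(\rho\omega)e^{-i\rho t}\,d\rho.$$
Fourier inversion in polar coordinates gives $\int\Psi(-y\cdot\omega,\omega)\,d\omega=C_n\zeta(y)$ with $C_n>0$. Since $\hat\zeta(\rho\omega)=\pm\rho^{2k}(w\cdot\omega)^{2k}\hat\zeta_0(\rho\omega)$, integration by parts gives
$$|\partial_t^j\Psi(t,\omega)|\lesssim(w\cdot\omega)^{2k}(1+t^2)^{-k},\qquad j=0,1,2.$$
As $\zeta(y_v/q)=0$ for every $v$, two integrations by parts in $t$ yield
$$\iint F(t,\omega)\,q^{-2}(\partial_t^2\Psi)(t/q,\omega)\,dt\,d\omega=2C_n.$$
Apply Cauchy–Schwarz with the weight in (2), and substitute $t=qt'$. Since $q\le\pi/2$, we obtain $1\lesssim q^{-3}\|f\|^2$. ∎

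## Appendix B: Proof of the Spectral Bounds for the Teacher's Error

### B.1 A Formula for the Residual

Write $u_i=\varsigma_iv_i$, with independent uniform directions $v_i$ and independent uniform signs $\varsigma_i$. Put $\phi_i=\phi_{v_i}$. By Lemma A.4, the functions $\phi_1,\dots,\phi_m,x_1,\dots,x_d$ are almost surely linearly independent. Let $Q$ be the projection onto their span, and let $\psi_1,\dots,\psi_m,\chi_1,\dots,\chi_d$ be the dual basis of that span. Thus
$$Qf=\sum_i\langle f,\phi_i\rangle\psi_i+\sum_k\langle f,x_k\rangle\chi_k.\tag{3}$$
None of these objects depends on the signs. Neither does $r_0=(I-Q)f^*$, which is zero if $f^*$ is linear.

Let $z\in\mathbb R^d$ have coordinates $z_k=\langle r,x_k\rangle$. The teacher's optimality conditions $\langle r,g_{u_i}\rangle=0$ say that $\langle r,\phi_i\rangle=-u_i\cdot z$. Since $Qf_{\rm teacher}=f_{\rm teacher}$, equation (3) gives
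$$r=r_0+z\cdot\chi-\xi_z,\qquad \xi_y:=\sum_i\varsigma_i(v_i\cdot y)\psi_i.\tag{4}$$
The vector $z$ does depend on the signs, so we will estimate $\xi_y$ uniformly in $y$. For any fixed orthogonal projection $P$, bounding the operator norm of $y\mapsto P\xi_y$ by its Frobenius norm gives
$$\mathbb E_\varsigma\sup_{|y|=1}\|P\xi_y\|^2\le\sum_i\|P\psi_i\|^2.\tag{5}$$

Take $\delta=(A\log m/m)^{1/n}$ with $A$ a large constant, so that $\delta^{2s}=\tilde O(\nu)$. By Chernoff's inequality and a net, with high probability every cap of radius $\delta$ contains between $2$ and $C\log m$ of the $u_i$.

Let $\mathcal E_i$ be the event that $X_i=\{\pm v_j:j\ne i\}$ is $\delta$-dense and has at most $2C\log m$ points in each such cap. The event $\mathcal E=\bigcap_i\mathcal E_i$ has high probability and does not depend on the signs.

**Lemma B.1 (Size of the Dual Basis).** *We have $\|\chi_k\|\lesssim1$ and $\mathbb E\sum_i\|\psi_i\|^2\lesssim1/\nu$. For every deterministic $f\in\mathcal H$,*
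$$\mathbb E\Big[1_{\mathcal E}\sum_i\langle\psi_i,f\rangle^2\Big]\lesssim\frac{\log^3m}{m}\|f\|_{\mathcal H}^2.$$

*Proof.* The norm of a dual vector is the reciprocal of the distance from the corresponding basis vector to the span of the others. On $\{|x_1|\le1/2\}$ we have $p\gtrsim1$, and there $x_k$ is $\tau$-orthogonal to even functions and to the other coordinates. This gives $\|\chi_k\|\lesssim1$.

Let $q_i=\mathrm{dist}(v_i,X_i)$. Lemma A.4 gives $\|\psi_i\|^2\lesssim q_i^{-3}$. Since $\mathbb P(q_i\le t)\lesssim mt^n$ and $n>3$, we have $\mathbb Eq_i^{-3}\lesssim m^{3/n}$. Summing over $i$ gives the second claim.

Let $R_i$ project onto the orthogonal complement of $\mathrm{Lin}+\mathrm{span}\{\phi_j:j\ne i\}$, and set $h(u)=\langle\phi_u,R_if\rangle$. Since $\psi_i=R_i\phi_i/\|R_i\phi_i\|^2$, Lemma A.4 gives
$$\langle\psi_i,f\rangle^2\lesssim h(v_i)^2q_i^{-6}.$$
The function $h=\mathcal C(pR_if)$ vanishes on $X_i$ and is independent of $v_i$. The kernel of $R_i$ contains $g_u$ for all $u\in X_i$. So on $\mathcal E_i$, Corollary A.3 gives $\|h\|_{H^s}\lesssim\|R_if\|\lesssim\delta^s\|f\|_{\mathcal H}$. Integrating over $v_i$ with Lemma A.2,
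$$\mathbb E\big[1_{\mathcal E_i}\langle\psi_i,f\rangle^2\big]\lesssim(\log m)\,\delta^{n-3+2s}\|f\|_{\mathcal H}^2=(\log m)\,\delta^{2n}\|f\|_{\mathcal H}^2.$$
Summing over $i$ finishes the proof. ∎

### B.2 Proof of Theorem 6.1(a) and (b)

All bounds in this subsection hold with high probability. Corollary A.3 gives
$$\|r\|^2=\tilde O(\nu),\qquad\|\mathcal K^{1/2}r\|=\tilde O(\nu).$$
Hence $|z|=\tilde O(\nu)$ and $\|P_{\le J}r\|^2=\tilde O(\nu^2J^\alpha)$.

For the lower bound on $\|r\|$, consider $w=\theta\cdot\chi-\xi_\theta$. It lies in the range of $Q$ and is orthogonal to every $g_{u_i}$. Therefore
$$\langle w,Qr\rangle=\langle w,f^*\rangle=|\theta|^2+\langle\theta\cdot\chi,f_e\rangle-\langle\xi_\theta,f_e\rangle.$$
Write $f_e=\mathcal C\rho$ and move each $u$ in this integral to the nearest $\pm v_i$. This shows that $f_e$ is within $O(\delta)$ of $\mathrm{span}\{\phi_i\}$, so the second term is $O(\delta)$. The third term is $\tilde O(m^{-1/2})$, by Lemma B.1 and averaging its square over the signs. Thus $\langle w,Qr\rangle\gtrsim1$.

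By (5), Lemma B.1 and Markov's inequality, $\|y\cdot\chi-\xi_y\|\le|y|\,\tilde O(\nu^{-1/2})$ for all $y$. Taking $y=\theta$ gives $\|Qr\|=\tilde\Omega(\nu^{1/2})$, which proves (a). Taking $y=z$ then gives
$$|z|=\tilde\Theta(\nu).\tag{6}$$

Finally, apply Lemma B.1 to each $e_j$, for which $\|e_j\|_{\mathcal H}^2\asymp j^\alpha$. Combine this with (5), Markov's inequality and a union bound over dyadic values of $J$. For some fixed power $\Lambda$ of $\log m$, and all $J\le m$,
$$\sum_i\|P_{\le2J}\psi_i\|^2\le\frac{\Lambda J^{1+\alpha}}m,\qquad\sup_{|y|=1}\|P_{\le2J}\xi_y\|^2\le\frac{\Lambda J^{1+\alpha}}m.\tag{7}$$
If $f^*$ is linear, (4), (6) and (7) give the second bound in (b) for $J\le m$. For $J>m$ it follows from the first. ∎

### B.3 Proof of Theorem 6.1(c)

Write $P=P_{(J,2J]}$. Enlarge $Y$ to $Y'$ by adding $Pr_0,P\chi_1,\dots,P\chi_d$. Then $\dim Y'\le J/8$ for large $m$, and $Y'$ does not depend on the signs. By (4) and (6), it suffices to prove
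$$\inf_{|y|=1}\mathrm{dist}(P\xi_y,Y')^2=\tilde\Omega(J^{1+\alpha}/m).\tag{8}$$
Let $W$ and $\Phi$ be the $J\times m$ matrices with columns $P\psi_i$ and $P\phi_i$. We write $\sigma_k$ for the $k$-th largest singular value, and use
$$\sigma_{k+l-1}(A+B)\le\sigma_k(A)+\sigma_l(B),\qquad\sigma_{k+l-1}(AB)\le\sigma_k(A)\sigma_l(B).$$
We work on $\mathcal E$ and on the first event in (7). Both depend only on the $v_i$.

**Step 1: $W\Phi^\top$ has many large singular values.** For $f$ in the range of $P$, Corollary A.3 gives $\|(I-Q)f\|^2\le\tilde O(\nu J^\alpha)\|f\|^2\le\frac12\|f\|^2$. Hence $PQP\succeq P/2$. By (3), $W\Phi^\top$ differs from $PQP$ by a matrix of rank at most $d$. So $\sigma_{3J/4}(W\Phi^\top)\ge1/2$.

**Step 2: units nearly orthogonal to $y$ can be discarded.** Fix a unit vector $y$, and put $\rho=c_0/\Lambda$ for a small constant $c_0$. The set $Z=\{i:|v_i\cdot y|<\rho\}$ has size $O(\rho m)$, except with probability $e^{-\Omega(\rho m)}$. Write $W=W_0+W_1$, where $W_0$ keeps the columns in $Z$ and $W_1$ keeps the rest. By Lemma A.1 and (7), the nuclear norm of $W_0\Phi^\top$ is at most
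$$\|W\|_F\Big(\sum_{i\in Z}\|P\phi_i\|^2\Big)^{1/2}\lesssim\sqrt{\Lambda\rho}\,J.$$
Choose $c_0$ so that this is at most $J/16$. Then $\sigma_{J/4}(W_0\Phi^\top)\le1/4$, and Step 1 gives $\sigma_{J/2}(W_1\Phi^\top)\ge1/4$. Also $\sigma_{J/4}(\Phi)^2\le4\|\Phi\|_F^2/J\lesssim mJ^{-\alpha}$. The product inequality now yields
$$\sigma_{J/4}(W_1)^2\gtrsim J^\alpha/m.$$

**Step 3: averaging over the signs.** Let $D=\mathrm{diag}(v_i\cdot y)$ and $M=(I-P_{Y'})WD$, where $P_{Y'}$ projects onto $Y'$. Then $\mathrm{dist}(P\xi_y,Y')=|M\varsigma|$. Since $WD^2W^\top\succeq\rho^2W_1W_1^\top$ and $\dim Y'\le J/8$,
$$\sigma_{J/8}(M)^2\gtrsim\rho^2J^\alpha/m.$$
Let $R$ project onto the top $J/8$ right singular vectors of $M$. Given the $v_i$, the variable $|R\varsigma|^2$ has mean $J/8$ and variance at most $J/4$. By Chebyshev's inequality, it is at least $J/16$ except with probability $O(1/J)$. On that event,
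$$\mathrm{dist}(P\xi_y,Y')^2\gtrsim\rho^2J^{1+\alpha}/m.$$

**Step 4: all directions at once.** On the second event in (7), the map $y\mapsto\mathrm{dist}(P\xi_y,Y')$ is Lipschitz with constant $(\Lambda J^{1+\alpha}/m)^{1/2}$. It therefore suffices to apply Steps 2 and 3 on a net of mesh $c_1\rho/\sqrt\Lambda$, with $c_1$ small. This net has polylogarithmically many points, while $J\ge m^c$. A union bound proves (8). ∎

## Appendix C: Proof of the General Weak-to-Strong Exponent

*Proof of Theorem 6.2.* In case (a), put $J_*=m^{(2\alpha+1)/(b+\alpha+1)}$ and $\mu=1+\alpha$. Then
$$J_*^{-b}=V(J_*)=\nu^\gamma.$$
In case (b), put $J_*=m^{1-\eta}$ and $\mu=\alpha$. Then
$$J_*^{-b}=\nu^2J_*^\alpha=\nu^{1+\eta},\qquad V(J_*)=\frac{J_*}{m}J_*^{-b}=\nu^{1+(1+1/\alpha)\eta}\ge\nu^{1+2\eta}.$$
In both cases, $J_*$ is a power of $m$ with exponent in $(0,1)$, and $\mu<2\alpha$. Theorem 6.1(b) gives
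$$\|P_{\le J}r\|^2=\tilde O\big(\nu^2+J_*^{-b}(J/J_*)^\mu\big)\quad\text{for all }J\ge1.\tag{9}$$
By Theorem 6.1(a), it suffices to prove the upper bound $\tilde O(J_*^{-b})$ and the lower bound $\tilde\Omega(V(J_*))$.

**Upper Bound.** Take $T=J_*^\alpha$ and split both terms of (1) into dyadic bands. The tail assumption gives
$$\|e^{-T\mathcal K}f^*\|^2\lesssim J_*^{-b}\Big(1+\sum_{k\ge0}2^{kb}e^{-c2^{k\alpha}}\Big)\lesssim J_*^{-b}.$$
Using $1-e^{-t}\le\min(1,t)$ and (9),
$$\|(I-e^{-T\mathcal K})r\|^2\lesssim\sum_{k\ge0}2^{-2\alpha k}\|P_{\le2^kJ_*}r\|^2=\tilde O(\nu^2+J_*^{-b})=\tilde O(J_*^{-b}).$$

**Lower Bound.** Since the tail is exact, there is a constant $A>2$ with $\|P_{(2J,AJ]}f^*\|^2\gtrsim J^{-b}$ for all large $J$. Under the hypotheses of the lower bounds, $\nu^2$ is polynomially smaller than $J_*^{-b}$. Choose a multiple $J$ of $64$ with $J\asymp J_*/\log^Cm$. For $C$ large enough, (9) gives $\|P_{\le AJ}r\|^2=o(J^{-b})$.

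Let $f_j$ and $r_j$ be the coefficients of $f^*$ and $r$ in the basis $e_j$. A monotone student has error
$$\mathcal L_{\rm ST}=\sum_j\big((1-\varphi_j)f_j+\varphi_jr_j\big)^2.$$

*Case 1: $\varphi_{2J}\le1/2$.* Restricting to the band $(2J,AJ]$ gives
$$2\sqrt{\mathcal L_{\rm ST}}\ge\|P_{(2J,AJ]}f^*\|-\|P_{\le AJ}r\|\gtrsim J^{-b/2}.$$
This suffices, because $J^{-b}\ge J_*^{-b}\ge V(J_*)$.

*Case 2: $\varphi_{2J}>1/2$.* On the band $(J,2J]$, the sequence $\omega_j=1/\varphi_j-1$ is monotone with values in $(-1,1)$, and
$$4\mathcal L_{\rm ST}\ge\sum_{J<j\le2J}(r_j+\omega_jf_j)^2.$$
Make a singleton of each index at which the cumulative sum of $f_j^2$ over the band first reaches a positive multiple of $64/J$ of its total. These singletons and the gaps between them partition the band into at most $J/16$ intervals. Each gap carries energy $O(J^{-b-1})$.

Let $Y$ be spanned by the restrictions of $(f_j)$ to these intervals. It is deterministic and does not depend on the student. Replacing $\omega_j$ by its first value on each interval moves $(\omega_jf_j)$ into $Y$. The squared length of this move is $O(J^{-b-1})$, since the oscillations of $\omega$ on the intervals sum to at most $2$. Theorem 6.1(c) now gives
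$$2\sqrt{\mathcal L_{\rm ST}}\ge\tilde\Omega\big(V(J)^{1/2}\big)-O\big(J^{-(b+1)/2}\big).$$
Up to logarithms, the ratio $J^{-b-1}/V(J)$ equals $1/J_*$ in case (a) and $m/J_*^2=m^{2\eta-1}$ in case (b). Both are polynomially small, since $b<3\alpha$ means $\eta<1/2$. Hence $\mathcal L_{\rm ST}=\tilde\Omega(V(J_*))$.

None of the events used depends on $\varphi$, so the bound holds for all monotone students simultaneously. ∎

## Appendix D: The General Bound Applied to Specific Densities

**Lemma D.1 (Sharp and Smooth Tails).** *Let $w_j\ge0$ be summable, $N_j>0$, and $0<\vartheta<t$. As $N\to\infty$,*
$$\sum_{N_j>N}w_j\lesssim N^{-\vartheta}\quad\Longleftrightarrow\quad\sum_j\frac{w_j}{1+(N/N_j)^t}\lesssim N^{-\vartheta}.$$
*The same equivalence holds with $\asymp$ on both sides.*

*Proof.* The second sum is at least half the first. Suppose the first is $O(N^{-\vartheta})$. By dyadic summation, the terms with $N_j\le N/A$ contribute $O(A^{\vartheta-t}N^{-\vartheta})$ to the second sum. The other terms contribute at most $\sum_{N_j>N/A}w_j$. Taking $A=1$ bounds the second sum from above. Taking $A$ large transfers a lower bound from the second sum to the first. ∎

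We also use the following consequence of Lemma A.1, for $c,t>0$:
$$\sum_{j>J}w_j\asymp J^{-c}\quad\Longrightarrow\quad\sum_{j>J}\lambda_j^tw_j\asymp J^{-c-t\alpha}.\tag{10}$$
The upper bound needs only the upper bound in the hypothesis. For the lower bound, restrict to $J<j\le AJ$ with $A$ large.

### D.1 Nondegenerate Densities

For nondegenerate $p$, the matrix $\Gamma=\int xx^\top p_e(1-a^2)\,d\tau$ is positive definite. Put $\ell(x)=d\,(\Gamma^{-1}\theta)\cdot x$.

**Lemma D.2 (Tail of the Target).** *Let $p$ be nondegenerate.*

*(a) Every target in Condition 2.2 has tail $2\alpha$.*

*(b) Suppose $f^*$ is linear, $p_e\in C^\infty$, and $a$ has order $\beta\in(0,\beta_d]$. Then $f^*$ has tail $2\alpha+2\beta/n$. The tail is exact if $\|(I-\Pi_N)(a\ell)\|_\tau\asymp N^{-\beta}$.*

*Proof.* Since $a$ times a linear function is even, every element of $\mathcal V$ can be written uniquely as $e+(1-a)(v\cdot x)$, with $e$ even and $v\in\mathbb R^d$. The function $p(1-a)(v\cdot x)=p_e(1-a^2)(v\cdot x)$ is odd, so
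$$\mathcal K\big(e+(1-a)(v\cdot x)\big)=\mathcal C^2(p_ee)+\tfrac1d\,x\cdot\big(\langle x,e\rangle+\Gamma v\big).\tag{11}$$
This map is block triangular with invertible diagonal blocks. Thus $\mathcal K:\mathcal V\to\mathcal V^{2s}$ is an isomorphism. As $f^*\in\mathcal V^{2s}$, we get $\|P_{>J}f^*\|\lesssim J^{-\alpha}\|\mathcal K^{-1}f^*\|$, which proves (a).

Interpolation gives the norm equivalence
$$\|\mathcal K^{-t/(2s)}g\|\asymp\|g\|_{H^t}\qquad(g\in\mathcal V)\tag{12}$$
for $0\le t\le2s$, where one side is finite exactly when the other is.

Under the hypotheses of (b), $a\in H^{t'}$ for every $0\le t'<\beta$. Then (11) also shows that $\mathcal K:\mathcal V^{t'}\to\mathcal V^{t'+2s}$ is an isomorphism. So (12) extends to $t=t'+2s$ whenever $0\le t'<\min(\beta,2s)$. Since $\beta\le\beta_d=2s\alpha<4s$, it holds for some $t>\beta$. Fix such a $t$.

By (11), $f^*=\mathcal Kh$ with $h=(1-a)\ell$. By (12),
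$$\inf_{g\in\mathcal V^t}\Big(\|h-g\|^2+N^{-2t}\|\mathcal K^{-t/(2s)}g\|^2\Big)\asymp\inf_{g\in\mathcal V^t}\Big(\|h-g\|_\tau^2+N^{-2t}\|g\|_{H^t}^2\Big).$$
Let $h_k$ be the degree-$k$ component of $h$, and let $N_j=\lambda_j^{-1/(2s)}\asymp j^{1/n}$. Computing both infima gives
$$\sum_j\frac{\langle h,e_j\rangle^2}{1+(N/N_j)^{2t}}\asymp\sum_k\frac{\|h_k\|_\tau^2}{1+(N/(1+k))^{2t}}.$$
For $N\ge1$, we have $\sum_{k>N}\|h_k\|_\tau^2=\|(I-\Pi_N)(a\ell)\|_\tau^2\lesssim N^{-2\beta}$. Applying Lemma D.1 to each side gives $\|P_{>J}h\|^2\lesssim J^{-2\beta/n}$, with $\asymp$ under the extra hypothesis. Now apply (10) with the weights $\lambda_j^2$. ∎

*Proof of Theorem 3.1.* Combine Lemma D.2 with Theorems 6.1(a) and 6.2(a). Substituting $b=2\alpha+2\beta/n$ gives $\gamma=\gamma_d(\beta)$. ∎

*Proof of Theorem 4.2.* Here $p_e=1$, $a=\varepsilon\,\mathrm{sign}(x_1)$, and $\Gamma$ is a multiple of the identity. After a rotation fixing $x_1$, we may write
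$$a\ell=A_1|x_1|+A_2\,\mathrm{sign}(x_1)x_2,\qquad A_2\ne0.$$
The two summands are orthogonal in each harmonic degree, by parity in $x_2$. The function $|x_1|$ has energy $\asymp k^{-4}$ in each even degree $k\ge2$.

Next, $\mathrm{sign}(x_1)x_2=(x_2\partial_1-x_1\partial_2)|x_1|$. This rotation generator preserves degrees, and it multiplies the squared norm of a degree-$k$ harmonic depending only on $x_1$ by $k(k+d-2)/(d-1)$. Indeed, the squares of all the generators sum to the spherical Laplacian, and only the $d-1$ generators involving $x_1$ contribute, each equally. So the second summand has energy $\asymp k^{-2}$ in each even degree $k\ge2$, and $\|(I-\Pi_N)(a\ell)\|_\tau\asymp N^{-1/2}$.

The same computation bounds the tail of each $ax_k$, so $a=\sum_kx_k(ax_k)$ has order $1/2$. Lemma D.2(b) and Theorem 6.2(a) finish the proof. ∎

*Proof of Theorem 4.3.* Let $T_N$ be the Chebyshev polynomial of degree $N$. For a large odd integer $R$, set
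$$a(x)=\varepsilon'\sum_{k\ge1}R^{-k\beta}T_{R^k}(x_1),$$
with $\varepsilon'>0$ small enough that $\|a\|_\infty\le\varepsilon$. This function is continuous and odd, and truncating the series shows that it has order $\beta$. The matrix $\Gamma$ is diagonal, so $\ell\propto x_2$.

The component of $x_2T_N(x_1)$ in degree $N+1$ is $2^{N-1}x_2\pi_N(x_1)$, where $\pi_N$ is the monic Gegenbauer polynomial for the weight $(1-t^2)^{(d-1)/2}$. The norm of $\pi_N$ for that weight is $\asymp2^{-N}$. So this component has norm at least some $c>0$ depending only on $d$.

Take $N=R^k$. The earlier terms of $ax_2$ contribute nothing in degree $N+1$. The later terms contribute at most $\varepsilon'\sum_{j>k}R^{-j\beta}\le\frac c2\varepsilon'R^{-k\beta}$, if $R$ is large. Hence $\|(I-\Pi_N)(ax_2)\|_\tau\gtrsim N^{-\beta}$ for these $N$, and for all $N$ by monotonicity. Apply Lemma D.2(b) and Theorem 6.2(a). ∎

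### D.2 Densities with Zeros

*Proof of Theorem 4.4.* Since $f^*\propto1+x_2$, there are constants $A_1,A_2>0$ such that
$$\langle f^*,g\rangle_{\mathcal H}=\int(A_1+A_2x_2)\,g\,d\tau\qquad(g\in\mathcal H).$$
Write $f_j=\langle f^*,e_j\rangle$. By Cauchy–Schwarz in the eigenbasis,
$$D(N):=\sup_{0\ne g\in\mathcal H}\frac{\langle f^*,g\rangle_{\mathcal H}^2}{\|g\|_{\mathcal H}^2+N\|g\|^2}=\sum_j\frac{f_j^2/\lambda_j}{1+N\lambda_j}.$$
Set $N=\rho^{-2s-2\kappa}$. We claim that $D(N)\asymp\rho^{2s+n}$ as $\rho\to0$.

For the lower bound, let $g$ be an even pair of nonnegative smooth bumps of height $1$ and radius $\rho$, centered at the poles $x_1=\pm1$. The numerator is $\asymp\rho^{2n}$, and both terms of the denominator are $O(\rho^{n-2s})$.

For the upper bound, let $U$ be the union of the two polar caps of radius $\rho$. Since $2\kappa>n$,
$$\Big(\int_{U^c}|g|\,d\tau\Big)^2\le\|g\|^2\int_{U^c}\frac{d\tau}p\lesssim\rho^{n-2\kappa}\|g\|^2.$$
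On concentric Euclidean balls of radii $1$ and $2$, we have
$$\|g\|_{L^2(B_1)}\lesssim|g|_{H^s(B_2)}+\|g\|_{L^2(B_2\setminus B_1)}.$$
This follows from Rellich's theorem, since the seminorm vanishes only on polynomials and a polynomial vanishing on an annulus is zero. Rescale this inequality at each pole, and use $p\asymp\rho^{2\kappa}$ on the annulus. This gives
$$\Big(\int_U|g|\,d\tau\Big)^2\lesssim\rho^n\big(\rho^{2s}\|g\|_{\mathcal H}^2+\rho^{-2\kappa}\|g\|^2\big).$$
Both contributions are $O\big(\rho^{2s+n}(\|g\|_{\mathcal H}^2+N\|g\|^2)\big)$, which proves the claim.

Thus $D(N)\asymp N^{-\vartheta}$ with $\vartheta=\frac{2s+n}{2s+2\kappa}\in(0,1)$. Lemma D.1 gives $\sum_{j>J}f_j^2/\lambda_j\asymp J^{-\alpha\vartheta}$. By (10), the target has exact tail $b=\alpha(1+\vartheta)$. Theorem 6.2(b) applies with
$$\eta=\frac{\vartheta}{2+\vartheta}=\frac{2d+1}{4d+5+4\kappa}.\qquad∎$$
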